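\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\dist}{dist}

\title{The diffusion metric is a feedback invariant of reaction-diffusion equations on a disk with full boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one dimension, and on a disk under revolution symmetry, backstepping and a rescaling of space map a plant with variable diffusivity into the constant-coefficient heat equation. We show that without symmetry the situation is rigid. Consider two reaction-advection-diffusion equations on bounded, simply connected, planar Lipschitz domains, with smooth diffusion matrices and drifts, bounded reaction coefficients, and control on the whole boundary. If a bounded invertible linear transformation of $L^2$, of Volterra type or not, maps one controlled system onto the other, then the two diffusion matrices differ by a change of coordinates. No convexity or genericity is assumed. For equal constant scalar diffusivities the two domains must be congruent, whether or not they are simply connected. We also prove this rigidity in three dimensions under additional geometric conditions, which include smooth convex domains with constant diffusion, and in any dimension when the target is a ball with radial diffusivity. The proof shows that every such transformation is a Volterra operator with respect to the distance to the boundary, and then uses a high-frequency limit to match the geodesics of plant and target.
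\end{abstract}

\section{Introduction}

Backstepping stabilizes a boundary-controlled plant by mapping it invertibly into a stable target system. For reaction-diffusion equations in several dimensions, the available designs rely on special geometries. Vazquez and Krstic treated constant coefficients on $n$-balls~\cite{nball}, and radially-varying reaction under revolution symmetry on the disk~\cite{source} and the sphere~\cite{sphere}. Radial reaction without symmetry of the state was later handled by power series~\cite{series}. There are also designs for parallelepipeds~\cite{meurer} and for domains bounded by graphs~\cite{graph}; see the survey~\cite{survey}. For irregular shapes, \cite{extension} simulates the equation on a larger and simpler region, and suggests thinking of a \emph{target domain} in addition to a target system.

These works raise the question of how much of a plant a transformation can change. In one dimension, a space-dependent diffusivity is made constant by rescaling the spatial variable, and backstepping then removes the lower-order terms~\cite{diffusivity}. Under revolution symmetry, the same rescaling reduces a disk with diffusivity $\epsilon(r)$ to the singular equation of~\cite{source}. A change of coordinates cannot do this for the full 2-D problem, because of curvature. But integral transformations are far more general than changes of coordinates, and one could hope that a suitable kernel removes a variable diffusivity, or turns an irregular domain into a disk. In finite dimensions, feedback indeed erases everything in a controllable system except its controllability indices~\cite{brunovsky}.

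We prove that no such kernel exists. On simply connected planar domains with control on the whole boundary, two plants can be mapped onto each other by an isomorphism of $L^2$ only if their diffusion matrices already agree up to a change of coordinates. This holds for all smooth drifts and all bounded reaction coefficients. We obtain the same conclusion in three dimensions under geometric conditions, and in every dimension for radial targets. The results concern exact, static transformations. They do not prevent stabilization by other means.

The closest earlier result comes from inverse problems. Belishev~\cite{belishev}, building on the boundary control method~\cite{BK}, showed that a \emph{generic} manifold is determined by its minimal Laplacian up to \emph{unitary} equivalence. His construction uses orthogonal complements of reachable sets, which a backstepping transformation does not preserve, and his genericity condition excludes symmetric domains such as the disk. Other rigidity theorems require the intertwining operator to preserve positivity~\cite{ABE} or disjointness of supports~\cite{AK}, which backstepping transformations do not do either. If the input is ignored and only the generators are compared, rigidity fails, since there are isospectral planar domains that are not congruent~\cite{GWW}.

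Our proof has three steps. First, unique continuation for an auxiliary wave equation shows that the transformation is of Volterra type with respect to the distance to the boundary. This use of waves is borrowed from the boundary control method. Second, a high-frequency limit, in the spirit of microlocal defect measures~\cite{gerard}, produces a relation between geodesics of the plant and of the target. The Volterra structure makes this limit holomorphic in one momentum variable, which allows related geodesics to be \emph{turned} together. This step is the main technical contribution; it was suggested by Kashiwara's theorem on analytic wave front sets at the boundary of a support~\cite[Section 9.6]{hormander}. Third, we build an isometry from the relation by continuation, as in the Cartan--Ambrose--Hicks theorem~\cite{CE}.

Section~\ref{sec-plant} poses the problem and states the results. Section~\ref{sec-rays} proves them, assuming the existence of the relation between geodesics. Section~\ref{sec-construction} constructs that relation, and Section~\ref{sec-conclusion} lists some remaining questions.

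\section{Reaction-diffusion systems and feedback equivalence}\label{sec-plant}

Let $\Omega_1,\Omega_2\subset\R^n$, $n\geq2$, be bounded connected open sets with Lipschitz boundary, and let
\begin{equation}
L_ju=\nabla\cdot(A_j(x)\nabla u)+b_j(x)\cdot\nabla u+\lambda_j(x)u,\qquad j=1,2.
\end{equation}
The coefficients are real. The matrix $A_j$ is symmetric and positive definite on $\overline\Omega_j$, the entries of $A_j$ and $b_j$ belong to $C^\infty(\overline\Omega_j)$, and $\lambda_j\in L^\infty(\Omega_j)$. Here $C^\infty(\overline\Omega_j)$ denotes restrictions of smooth functions on $\R^n$. These assumptions hold throughout. The plant and the target are
\begin{align}
u_t&=L_1u\quad\text{in }\Omega_1, & u&=U\quad\text{on }\partial\Omega_1,\label{plant}\\
w_t&=L_2w\quad\text{in }\Omega_2, & w&=W\quad\text{on }\partial\Omega_2,\label{target}
\end{align}
where the inputs $U$ and $W$ act on the whole boundary.

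We call (\ref{plant}) and (\ref{target}) \emph{feedback equivalent} if there is a bounded linear operator $T:L^2(\Omega_1)\to L^2(\Omega_2)$, with bounded inverse $S$, such that
\begin{equation}\label{equiv}
L_2Tu=TL_1u\quad\text{for all }u\in C^\infty(\overline\Omega_1),\qquad
L_1Sw=SL_2w\quad\text{for all }w\in C^\infty(\overline\Omega_2),
\end{equation}
in the sense of distributions in $\Omega_2$ and $\Omega_1$, respectively.

For a backstepping transformation $w=u-\int K(x,y)u(y)\,dy$, the identities (\ref{equiv}) are the weak form of the direct and inverse kernel equations. The control law is found afterwards, by choosing $U$ so that $W=0$. More generally, (\ref{equiv}) holds whenever $T$ and $S$ map solutions in $C^1([0,\infty);L^2)$, with arbitrary inputs, to solutions. To see this, let $e^{tL_{1,D}}$ be the Dirichlet semigroup. Then $u_0+\int_0^te^{sL_{1,D}}L_1u_0\,ds$ solves (\ref{plant}) with an input that is constant in time, and (\ref{equiv}) is the equation of its image at $t=0$.

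The \emph{diffusion metric} is the Riemannian metric $g_j=A_j^{-1}$. A smooth map $\varphi$ from an open subset of $\Omega_1$ to $\Omega_2$ is a local isometry when
\begin{equation}\label{iso}
D\varphi(x)\,A_1(x)\,D\varphi(x)^{\top}=A_2(\varphi(x)).
\end{equation}
This says that the change of coordinates $\varphi$ turns the second-order part of $L_1$ into that of $L_2$. An \emph{isometry} is a diffeomorphism of $\Omega_1$ onto $\Omega_2$ satisfying (\ref{iso}). The main theorem is the following.

\begin{thm}\label{th-2d}
Let $n=2$ and let (\ref{plant}) and (\ref{target}) be feedback equivalent. Then a neighborhood of each point of $\Omega_1$ admits a local isometry into $\Omega_2$. If both domains are simply connected, or if both matrices $A_j$ are constant, then there is an isometry of $\Omega_1$ onto $\Omega_2$. In the second case it is affine.
\end{thm}

\begin{cor}\label{cor}
Let $n=2$.
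\begin{enumerate}[(a)]
\item If $A_1=A_2=\epsilon I$ with $\epsilon$ constant, feedback equivalent systems have congruent domains.
\item The plant $u_t=\epsilon(x)\Delta u+\lambda(x)u$ can be feedback equivalent to a target with constant diffusion matrix only if $\log\epsilon$ is harmonic. On a disk with $\epsilon=\epsilon(r)$, this forces $\epsilon$ to be constant.
\item Two Laplace--Beltrami heat equations $u_t=\Delta_{g_j}u$ on the disk are feedback equivalent if and only if $g_1$ and $g_2$ are isometric.
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) is the affine case of Theorem~\ref{th-2d}. In (b) the metric $\epsilon^{-1}I$ must be flat, and its curvature is $\frac\epsilon2\Delta\log\epsilon$. In (c), an isometry $\varphi$ gives the equivalence $Tu=u\circ\varphi^{-1}$, and the converse is Theorem~\ref{th-2d}.
\end{proof}

The obstruction in (b) is invisible under revolution symmetry. In the variable $s=\int_0^r\epsilon^{-1/2}$, the radial part of $\epsilon(r)\Delta$ is $\partial_s^2+(1/s+2\beta'(s))\partial_s$ with $\beta$ smooth and even. Hence $e^\beta u$ solves the equation of~\cite{source}, with constant diffusivity and a modified reaction coefficient.

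To state the result in three dimensions, suppose that $\partial\Omega_1$ is smooth. For $\sigma\in\partial\Omega_1$, let $\ell(\sigma)$ be the radius of the largest $g_1$-ball inscribed in $\Omega_1$ that touches the boundary at $\sigma$. Equivalently, the inner normal geodesic from $\sigma$ is a shortest path to the boundary up to length $\ell(\sigma)$ and no further.

\begin{thm}\label{th-3d}
Let $n=3$, let $\partial\Omega_1$ be smooth, and let (\ref{plant}) and (\ref{target}) be feedback equivalent. There is an isometry of $\Omega_1$ onto $\Omega_2$ in each of the following cases.
\begin{enumerate}[(a)]
\item Both domains are simply connected, and $\ell$ is not constant on any nonempty open subset of $\partial\Omega_1$.
\item Both matrices $A_j$ are constant, $\partial\Omega_1$ is connected, and $\ell$ is not constant.
\item Both matrices $A_j$ are constant and $\Omega_1$ is convex.
\end{enumerate}
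\end{thm}

\begin{thm}\label{th-ball}
Let $n\geq2$, let $\Omega_2$ be a ball centered at the origin, and let $A_2=\epsilon(|x|)I$. If (\ref{plant}) and (\ref{target}) are feedback equivalent, there is an isometry of $\Omega_1$ onto $\Omega_2$.
\end{thm}

\begin{rem}\label{rem-sharp}
Known isospectral constructions show that some restriction on the dimension and on the actuation is needed. Schueth~\cite{schueth} gives non-isometric metrics on the 6-dimensional ball, with a unitary operator that preserves $H^1$, $H^1_0$ and the Dirichlet integral. Such an operator satisfies (\ref{equiv}), so Theorem~\ref{th-2d} is false for $n=6$.

In the plane, the isospectral drums of~\cite{GWW,BCDS} consist of seven copies of one tile. They are intertwined by a constant invertible matrix acting on the restrictions to the tiles. Remove the same small disk from each tile, actuate on the resulting circles, and keep the outer boundary at zero. The same matrix then maps the controlled solutions on one domain onto those on the other, although the domains are not congruent.
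\end{rem}

\section{The ray relation and proof of the main results}\label{sec-rays}

\subsection{Depth functions and the ray relation}

Extend the coefficients to $\R^n$ with the same regularity, so that $A_j$ is positive definite and constant outside a compact set, and $b_j,\lambda_j$ have compact support. A constant $A_j$ is extended as a constant. Each $g_j$ is then complete and has positive injectivity radius. We write $\dist_j$ for its distance. The symbol $\nabla f$ always denotes the Euclidean differential, regarded as a covector. Set
\[
X_j=\Omega_j\times\R^n,\qquad p_j(x,\xi)=\xi\cdot A_j(x)\xi .
\]
A \emph{ray} is a trajectory of the Hamiltonian field $H_{p_j}=\partial_\xi p_j\cdot\partial_x-\partial_xp_j\cdot\partial_\xi$. Rays project to geodesics of $g_j$.

Define the depth $d_j$ and, for $0<\alpha<\min(\max d_1,\max d_2)$, the functions $\delta_j^\alpha$ by
\begin{equation}
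d_j(x)=\dist_j(x,\R^n\setminus\Omega_j),\qquad
\delta_j^\alpha(x)=\max\bigl\{0,\ \alpha-\dist_j(x,\{d_j>\alpha\})\bigr\}.
\end{equation}
They are Lipschitz on $\R^n$ and vanish outside $\Omega_j$. A \emph{depth pair} $(f_1,f_2)$ is either $(d_1,d_2)$ or one of the pairs $(\delta_1^\alpha,\delta_2^\alpha)$. The latter are needed only for Theorem~\ref{th-3d}.

For a Lipschitz function $f$, let $D^*f(x)$ be the set of limits of $\nabla f(x_k)$ along points of differentiability $x_k\to x$. These sets are nonempty and uniformly bounded, and $D^*f$ has closed graph. The distance to a closed set is locally semiconcave away from that set~\cite{MM}. Standard properties of semiconcave functions~\cite[Chapter 3]{CS} give the following facts, for $f=d_j$ at any $x\in\Omega_j$, and for $f=\delta_j^\alpha$ at any $x$ with $0<f(x)<\alpha$.
\begin{enumerate}
\item[(D1)] Every $\nu\in D^*f(x)$ satisfies $p_j(x,\nu)=1$.
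\item[(D2)] The function $f$ is differentiable at $x$ if and only if $D^*f(x)$ is a single point. In that case $\nabla f$, on the set where it exists, is continuous at $x$.
\item[(D3)] Let $\gamma$ be a smooth curve with $\gamma(0)=x$. If $f\circ\gamma$ is differentiable at $0$, its derivative equals $\nu\cdot\dot\gamma(0)$ for every $\nu\in D^*f(x)$.
\end{enumerate}
Fact (D3) holds because each $\nu$ is a supergradient of $d_j$, or a subgradient of $\delta_j^\alpha$. Note also that $0<\delta_j^\alpha<\alpha$ wherever $\delta_j^\alpha$ has a nonzero gradient.

The next proposition contains all that we use about the transformation. It is proved in Section~\ref{sec-construction}.

\begin{prop}\label{prop}
Let (\ref{plant}) and (\ref{target}) be feedback equivalent. There is a closed subset $\C$ of $X_1\times X_2$, with points written $(x_1,\xi_1;x_2,\xi_2)$, that has the following properties.
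\begin{enumerate}
\item[(C1)] $\C$ projects onto $X_1$ and onto $X_2$.
\item[(C2)] $\C$ is invariant under multiplication of $(\xi_1,\xi_2)$ by any real number.
\item[(C3)] On $\C$ one has $p_1(x_1,\xi_1)=p_2(x_2,\xi_2)$, and $f_1(x_1)=f_2(x_2)$ for every depth pair.
\item[(C4)] Two rays that start at a point of $\C$ have the same maximal time interval in $X_1$ and $X_2$, and the pair remains in $\C$ on that interval.
\item[(C5)] Let $(x_1,\xi_1;x_2,\xi_2)\in\C$ and let $(f_1,f_2)$ be a depth pair. If $f_1$ is differentiable at $x_1$ with nonzero gradient, then $f_2$ is differentiable at $x_2$ and
\[
\bigl(x_1,\xi_1+s\nabla f_1(x_1);\,x_2,\xi_2+s\nabla f_2(x_2)\bigr)\in\C\qquad\text{for all }s\in\R .
\]
\end{enumerate}
\end{prop}

\subsection{From the relation to a change of coordinates}

The relation $\C$ may be multivalued, so we look for maps whose graphs it contains. A local diffeomorphism $\varphi$ from an open subset of $\Omega_1$ to $\Omega_2$ is \emph{admissible} if, at every $y$ in its domain,
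\begin{equation}\label{adm}
(y,D\varphi(y)^\top\eta;\,\varphi(y),\eta)\in\C\qquad\text{for all }\eta\in\R^n .
\end{equation}
By (C3), an admissible map is a local isometry and satisfies $d_2\circ\varphi=d_1$.

Call $y\in\Omega_1$ a \emph{spanning point} if some $n-1$ of the functions $d_1,\delta_1^\alpha$ are differentiable at $y$ with linearly independent gradients. By (D2) and Rademacher's theorem, almost every point near a spanning point is also a spanning point.

Fix $\varrho_0>0$ smaller than both injectivity radii. Let $\varrho(x)=\min(d_1(x),\varrho_0)$, and let $\mathcal B_x\subset\Omega_1$ be the open $g_1$-ball with center $x$ and radius $\varrho(x)$. We let exponential maps act on covectors, identified with vectors through the metric.

\begin{lemma}\label{lem-local}
Let $G\subset\Omega_1$ be a nonempty open set in which spanning points are dense. There is a null set $Z$ with the following property. Let $x\in\Omega_1\setminus Z$, let $x'\in\Omega_2$, and let $J$ be a linear map such that $(x,\xi;x',J\xi)\in\C$ for all $\xi$. Then
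\[
\varphi=\exp_{x'}\circ J\circ\exp_x^{-1}
\]
is admissible on $\mathcal B_x\cap G$. Moreover, such a triple $(x,x',J)$ exists with $x\in G$.
\end{lemma}

\begin{proof}
Choose a sequence of spanning points $y_k$ that is dense in $G$. Let $V_k$ be the hyperplane spanned by the $n-1$ gradients at $y_k$, and set $Z=\bigcup_k\exp_{y_k}(V_k)$. This is a null set containing all the $y_k$.

Let $(x,x',J)$ be as stated. By (C3), $J$ is a linear isometry. Thus $\varphi$ is a diffeomorphism of $\mathcal B_x$ onto the $g_2$-ball of the same radius about $x'$. Put $r=\dist_1(x,\cdot)$ and $r'=\dist_2(x',\cdot)$, so that $r'\circ\varphi=r$. Following the rays issued from $x$ and $x'$, we obtain from (C4) and the Gauss lemma that $\varphi(\mathcal B_x)\subset\Omega_2$ and
\begin{equation}\label{radial}
\bigl(y,\nabla r(y);\,\varphi(y),\nabla r'(\varphi(y))\bigr)\in\C,\qquad y\in\mathcal B_x\setminus\{x\}.
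\end{equation}
By (C3), $f_2\circ\varphi=f_1$ on $\mathcal B_x$ for every depth pair.

Now let $y=y_k\in\mathcal B_x$, and let $(f_1^i,f_2^i)$, $1\leq i\leq n-1$, be the depth pairs that define $V_k$. Applying (C5) repeatedly to (\ref{radial}), and then (C2), gives
\begin{equation}\label{span}
\Bigl(y,\ s_0\nabla r+\sum_is_i\nabla f_1^i;\ \varphi(y),\ s_0\nabla r'+\sum_is_i\nabla f_2^i\Bigr)\in\C
\end{equation}
for all real $s_0,\dots,s_{n-1}$ with $s_0\neq0$. Since $\C$ is closed, $s_0=0$ is allowed too. By the chain rule, $D\varphi(y)^\top$ maps the second covector in (\ref{span}) to the first. We have $x=\exp_y(-r(y)\nabla r(y))$ and $x\notin Z$, so $\nabla r(y)\notin V_k$. The covectors in (\ref{span}) therefore range over all of $\R^n$, and (\ref{adm}) holds at $y_k$. By density and closedness it holds on $\mathcal B_x\cap G$.

For the last assertion, the spanning points of $G$ have positive measure, so one of them, $x$, lies outside $Z$. Choose $\xi$ completing its $n-1$ gradients $\nabla f_1^i(x)$ to a basis. By (C1) there is a point $(x,\xi;x',\xi')\in\C$. Define $J\xi=\xi'$ and $J\nabla f_1^i(x)=\nabla f_2^i(x')$, the latter gradients existing by (C5). The argument that gave (\ref{span}) shows that the graph of $J$ lies in $\C$.
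\end{proof}

\begin{lemma}\label{lem-global}
If spanning points are dense in $\Omega_1$, then the conclusions of Theorem~\ref{th-2d} hold, in any dimension $n\geq2$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem-local} with $G=\Omega_1$ gives at least one admissible map. Let $\varphi$ be any admissible map defined near a point $x$. Choose $y\notin Z$ so close to $x$ that $\mathcal B_y$ contains the ball of radius $\varrho(x)/2$ about $x$, and that $x$ lies in a small ball about $y$ on which $\varphi$ is defined. Apply Lemma~\ref{lem-local} to the triple $(y,\varphi(y),(D\varphi(y)^\top)^{-1})$. We obtain an admissible map on $\mathcal B_y$. It agrees with $\varphi$ near $x$, because local isometries commute with exponential maps.

Thus every admissible germ at $x$ extends to the ball of radius $\varrho(x)/2$. The extension is unique, since two local isometries of a connected open set that agree near a point coincide. As $\varrho$ is bounded below on compact sets, the admissible germs form a nonempty covering space of $\Omega_1$. In particular there is one at every point.

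If $\Omega_1$ is simply connected, continuation of one germ gives an admissible map $\varphi:\Omega_1\to\Omega_2$. The same is true if both $A_j$ are constant, since then each germ is affine and all its continuations are the same affine map. In both cases $d_2\circ\varphi=d_1$ shows that $\varphi$ is proper. A proper local diffeomorphism into the connected set $\Omega_2$ is a covering map. It is injective if $\Omega_2$ is simply connected or if $\varphi$ is affine.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-2d}]
For $n=2$, every point of $\Omega_1$ at which $d_1$ is differentiable is a spanning point, by (D1). These points are dense, so Lemma~\ref{lem-global} applies.
\end{proof}

\subsection{Radial targets}

\begin{proof}[Proof of Theorem~\ref{th-ball}]
In geodesic polar coordinates about the origin, $g_2=dr^2+m(r)^2\gamma_*$ for $0<r<R$, where $\gamma_*$ is the round metric and $m(r)/r\to1$ as $r\to0$. Also $d_2=R-r$. By (C1) and (C3) there is $x_0\in\Omega_1$ with $d_1(x_0)=R$, and every ray issued from $x_0$ is related to a ray issued from the origin.

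By (C3) and (C4), every unit-speed geodesic from $x_0$ has depth $R-t$ at time $t\in[0,R]$. Since $d_1$ is $1$-Lipschitz for $g_1$, all these geodesics are minimizing. So $\exp_{x_0}$ is a diffeomorphism from the open ball of radius $R$ onto a subset of $\Omega_1$ on whose boundary $d_1=0$. By connectedness this subset is $\Omega_1$. In polar coordinates about $x_0$ we then have $g_1=dr^2+\gamma_r$ and $d_1=R-r$.

Take a geodesic of $g_1$ whose initial velocity $v$ is a unit vector tangent to the sphere of radius $r$. Along it, $\dot r(0)=0$ and $\ddot r(0)=\frac12\partial_r\gamma_r(v,v)$. A related geodesic of $g_2$ has unit speed and the same function $r(t)$, and for it $\ddot r(0)=m'(r)/m(r)$. Therefore $\partial_r\gamma_r=2(m'/m)\gamma_r$, and $\gamma_r/m(r)^2$ does not depend on $r$. Letting $r\to0$ shows that it is the round metric. Hence $\exp_0\circ J\circ\exp_{x_0}^{-1}$ is an isometry, for any linear isometry $J$.
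\end{proof}

\subsection{Three-dimensional domains}

Let $n=3$ and let $\partial\Omega_1$ be smooth. We use boundary normal coordinates~\cite[Section 2.1]{KKL}. The function $\ell$ is positive and continuous. The normal geodesics identify $\{(t,\sigma):0<t<\ell(\sigma)\}$ diffeomorphically with a dense open set $\Omega_{\rm reg}\subset\Omega_1$, on which $d_1=t$.

\begin{lemma}\label{lem-span}
Let $\Sigma\subset\partial\Omega_1$ be a connected open set on which $\ell$ is not constant, and let $0<t_1<t_2\leq\inf_\Sigma\ell$. Then $Q=(t_1,t_2)\times\Sigma\subset\Omega_{\rm reg}$ contains a spanning point.
\end{lemma}

\begin{proof}
Choose $\alpha$ strictly between $\inf_\Sigma\ell$ and $\sup_\Sigma\ell$. Set $e=\dist_1(\cdot,\{d_1>\alpha\})$ and $E=e+d_1-\alpha\geq0$. Let $y=(t,\sigma)\in Q$. If $\ell(\sigma)>\alpha$, following the normal geodesic shows that $E(y)=0$. Conversely, suppose $E(y)=0$. Join the normal segment from $\sigma$ to $y$ with a shortest path from $y$ to the closure of $\{d_1>\alpha\}$. The result has length $\alpha$ and ends at depth at least $\alpha$. It is therefore minimizing and has no corner, so $\ell(\sigma)\geq\alpha$.

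Hence $E$ takes both zero and positive values on the connected set $Q$. Choose a zero $y_0\in Q$ in the closure of $\{E>0\}$. Near $y_0$ we have $0<e<\alpha$, so $\delta_1^\alpha=\alpha-e$. The semiconcave function $e$ is touched from below at $y_0$ by the smooth function $\alpha-d_1$. It is thus differentiable there, with $\nabla e=-\nabla d_1$.

The Lipschitz function $E$ is not constant in any ball about $y_0$. So there are points arbitrarily close to $y_0$ at which $\nabla e$ exists and differs from $-\nabla d_1$. By (D2), close to $y_0$ it also differs from $\nabla d_1$. Both covectors have unit length, so they are independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-3d}]
(a) Every nonempty open subset of $\Omega_1$ contains a set $Q$ as in Lemma~\ref{lem-span}. Spanning points are therefore dense, and Lemma~\ref{lem-global} applies.

(b) After linear changes of variables, $A_1=A_2=I$; write $p=|\xi|^2$. Lemma~\ref{lem-span} with $\Sigma=\partial\Omega_1$ gives a spanning point. Lemma~\ref{lem-local}, applied to a neighborhood of it, gives an admissible map on some ball $G_0$. This map is a rigid motion. After moving $\Omega_2$, we may assume that it is the identity.

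Let $O$ be the interior of $\{(x,\xi)\in X_1\cap X_2:(x,\xi;x,\xi)\in\C\}$. It contains $G_0\times\R^3$, and by (C4) it is invariant under the flow of $H_p$ in $X_1$. Its projection to $\R^3$ is an open set on which $d_1=d_2$. By (C5), the part of $O$ over $\Omega_{\rm reg}$ is then invariant under $\xi\mapsto\xi+s\nabla d_1$.

Let $(\tau,\eta)$ be the variables dual to $(t,\sigma)$. The last flow is that of $\partial_\tau$. We have $p=\tau^2+q_t(\sigma,\eta)$, where $q_t$ is the dual metric of the surface $\{d_1=t\}$, and
\[
H_p=2\tau\,\partial_t-(\partial_tq_t)\,\partial_\tau+H_{q_t},\qquad [\partial_\tau,H_p]=2\partial_t .
\]
By the orbit theorem~\cite{sussmann}, a set invariant under the local flows of some smooth vector fields is invariant under the flows of their brackets and of all smooth linear combinations of these fields and brackets. So $O$ is invariant under $\partial_t$ and $H_{q_t}$ over $\Omega_{\rm reg}$.

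Start with the whole fiber over a point of $G_0\cap\Omega_{\rm reg}$, and move it by $\partial_t$ to a level $t_0<\min\ell$. There $H_{q_{t_0}}$ generates the geodesic flow of a compact connected surface, so it reaches every $\sigma$. Using $\partial_t$ again, we find that the projection of $O$ contains $\Omega_{\rm reg}$. Hence $d_1=d_2$ on $\overline\Omega_1$. This makes $\Omega_1$ an open and closed subset of $\Omega_2$, so the two coincide.

(c) Again let $A_1=A_2=I$. By (b) we may assume that $\ell$ equals a constant $R$. Then $M=\{d_1=R\}$ is the set where the concave function $d_1|_{\Omega_1}$ is maximal. It is convex with empty interior, $\Omega_{\rm reg}=\Omega_1\setminus M$, and $\dist(\cdot,M)=R-d_1$ in $\Omega_1$.

We check that $M$ is a point (compare~\cite{CF}). If not, take a line $y(s)$ in the affine hull of $M$ that passes through its relative interior and leaves $M$ at $s=0$. Then $\dist(y(s),M)$ vanishes for small $s<0$ and is at least $cs$ for $s>0$, with $c>0$. Take $v$ orthogonal to that affine hull, with $|v|=R/2$. The function
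\[
\bigl(R-d_1(y(s)+v)\bigr)^2=R^2/4+\dist(y(s),M)^2
\]
is not $C^2$ at $s=0$, although $y(0)+v\in\Omega_{\rm reg}$. This is a contradiction. So $\Omega_1$ is a ball, and Theorem~\ref{th-ball} applies with plant and target exchanged.
\end{proof}

\section{Construction of the ray relation}\label{sec-construction}

This section proves Proposition~\ref{prop}. We work with complex-valued functions. We regard $T$ and $S$ as operators on $L^2(\R^n)$, by restricting the argument and extending the result by zero. Thus $ST=\one_{\Omega_1}$, where $\one_E$ is multiplication by the indicator function of $E$. By density, (\ref{equiv}) holds for $u,w\in H^2(\R^n)$. Taking adjoints gives
\begin{equation}\label{adjoint}
L_1^*T^*v=T^*L_2^*v\quad\text{in all of }\R^n,\qquad\text{for }v\in H^2\text{ with compact support in }\Omega_2 ,
\end{equation}
where $L_j^*$ is the formal adjoint. By elliptic regularity, $\|T^*v\|_{H^2}\leq C\|v\|_{H^2}$.

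\subsection{The transformation is of Volterra type}

We use Tataru's unique continuation theorem~\cite{tataru} in its global form; see also~\cite{KKL,LL}. Let $L$ be $L_j$ or $L_j^*$, let $\omega\subset\R^n$ be open, and let $c>0$.

\emph{If $z\in H^1_{\rm loc}$ solves $z_{tt}=Lz$ in $(-c,c)\times\{\dist_j(\cdot,\omega)<c\}$ and vanishes in $(-c,c)\times\omega$, then it vanishes wherever $\dist_j(x,\omega)+|t|<c$.}

We also use that the solution of $z_{tt}=Lz$ in $\R^n$ with data $(z_0,0)$, $z_0\in C_c^\infty$, lies in $C(\R;H^2)\cap C^2(\R;L^2)$, and that its support spreads with $g_j$-speed at most one.

\begin{lemma}\label{lem-volterra}
For every depth pair and every $c\in\R$,
\begin{equation}\label{volterra}
\one_{\{f_2>c\}}\,T\,\one_{\{f_1<c\}}=0,\qquad \one_{\{f_1>c\}}\,S\,\one_{\{f_2<c\}}=0 .
\end{equation}
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $T$, and we may assume $c>0$.

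Consider first $(d_1,d_2)$. Let $v_0\in C_c^\infty(\{d_2>c\})$, and solve $v_{tt}=L_2^*v$ with data $(v_0,0)$. For $|t|\leq c$ the support of $v(t)$ is a compact subset of $\Omega_2$. By (\ref{adjoint}), $z=T^*v$ solves $z_{tt}=L_1^*z$ in $(-c,c)\times\R^n$. It vanishes on $\omega=\R^n\setminus\overline\Omega_1$, and $\dist_1(\cdot,\omega)=d_1$ because the boundary is Lipschitz. By unique continuation, $T^*v_0=0$ on $\{d_1<c\}$. This is the adjoint of the claim. Applying the claim at levels decreasing to $\alpha>0$, we also get
\begin{equation}\label{causal}
u=0\text{ on }\{d_1>\alpha\}\quad\Longrightarrow\quad Tu=0\text{ on }\{d_2>\alpha\}.
\end{equation}

Next consider $(\delta_1^\alpha,\delta_2^\alpha)$, for which only $0<c<\alpha$ needs proof. Put $t_0=\alpha-c$. Let $u_0\in C_c^\infty(\{\delta_1^\alpha<c\})$, so that its support is at distance greater than $t_0$ from $\{d_1>\alpha\}$. Solve $u_{tt}=L_1u$ with data $(u_0,0)$. Then $u(t)=0$ on $\{d_1>\alpha\}$ for $|t|<t_0$. By (\ref{equiv}), $w=Tu$ solves $w_{tt}=L_2w$ in $\Omega_2$, and $w\in H^1_{\rm loc}$ by interior regularity. By (\ref{causal}), it vanishes on $(-t_0,t_0)\times\{d_2>\alpha\}$. The open $t_0$-neighborhood of $\{d_2>\alpha\}$ is the set $\{\delta_2^\alpha>c\}\subset\Omega_2$. Unique continuation gives $Tu_0=0$ there.
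\end{proof}

\begin{lemma}\label{lem-weights}
For a depth pair, let $T_z=e^{zf_2}Te^{-zf_1}$ and $S_z=e^{zf_1}Se^{-zf_2}$. If $\operatorname{Re}z\geq0$, then $\|T_z\|\leq\|T\|$ and $\|S_z\|\leq\|S\|$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and let $P^j_k=\one_{\{k\varepsilon\leq f_j<(k+1)\varepsilon\}}$. Only finitely many of these are nonzero. By (\ref{volterra}), $P^2_kTP^1_l=0$ for $l\leq k-2$. Summing the other blocks gives $\|T_z\|\leq C_\varepsilon e^{2\varepsilon\operatorname{Re}z}$. The entire function $e^{-2\varepsilon z}T_z$ is thus bounded in the right half-plane, and has norm $\|T\|$ on the imaginary axis. By the Phragm\'en--Lindel\"of principle its norm is at most $\|T\|$ in the half-plane. Let $\varepsilon\to0$. The proof for $S$ is the same.
\end{proof}

\subsection{A high-frequency limit of the transformation}

Fix $\theta\in C_c^\infty(\R^n)$ with $0\leq\theta\leq1$ and $\theta=1$ near $0$. For $a\in L^2(\R^{2n})$ and $0<h\leq1$, let $\Op_h(a)$ be the operator with kernel
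\begin{equation}
h^{-n}\,\theta\Bigl(\frac{x-y}{\sqrt h}\Bigr)\,\check a\Bigl(x,\frac{x-y}h\Bigr),\qquad
\check a(x,v)=(2\pi)^{-n}\int e^{iv\cdot\xi}a(x,\xi)\,d\xi .
\end{equation}
We use the normalized trace $\tr_h=(2\pi h)^n\tr$ and the Hilbert--Schmidt norm $\|B\|_h=(\tr_hB^*B)^{1/2}$. Plancherel's theorem gives $\|\Op_h(a)\|_h\leq\|a\|_{L^2}$. We write $B\approx B'$ if $\|B-B'\|_h\to0$ as $h\to0$.

Let $a\in C_c^\infty(X_j)$ and $B=\Op_h(a)$. For small $h$ the kernel of $B$ lies in $C_c^\infty(\Omega_j\times\Omega_j)$, and $\tr_hB=\int a$. Moreover $B$ is the standard semiclassical quantization of a symbol that differs from $a$ by $O(h^\infty)$ in the Schwartz class. The symbol calculus~\cite[Chapter 4]{zworski} and the trace-norm estimate~\cite[Chapter 9]{DS} give
\begin{gather}
-h^2L_jB\approx\Op_h(p_ja)\approx-h^2BL_j,\qquad h[L_j,B]\approx i\Op_h(H_{p_j}a),\label{calculus}\\
\|(1-h^2\Delta)B\|_{\tr}\leq C_a h^{-n}.\label{tracenorm}
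\end{gather}
No regularity of $\lambda_j$ is needed here, since $\|\lambda_jB\|_h$ and $\|B\lambda_j\|_h$ are bounded and appear multiplied by $h$ or $h^2$.

For $a_j\in L^2(X_j)$, extended by zero, put $B_j=\Op_h(a_j)$ and define
\begin{equation}
\mu_h(a_1,a_2)=\tr_h(B_2\,T\,B_1\,S)=\tr_h(B_1\,S\,B_2\,T).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{bound}
|\mu_h(a_1,a_2)|\leq\|T\|\,\|S\|\,\|a_1\|_{L^2}\|a_2\|_{L^2}.
\end{equation}
A diagonal argument gives a sequence $h\to0$ along which $\mu_h(a_1,a_2)$ converges for all $a_1,a_2$. All limits below are taken along this sequence. The limit $\mu$ is a bilinear form satisfying (\ref{bound}). By the Schwartz kernel theorem it defines a distribution on $X_1\times X_2$. Let $\C_0$ be its support. By density, if a product $Y_1\times Y_2$ of open sets misses $\C_0$, then $\mu$ vanishes on $L^2(Y_1)\times L^2(Y_2)$.

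\begin{lemma}\label{lem-transport}
The set $\C_0$ satisfies (C3) and (C4).
\end{lemma}

\begin{proof}
Suppose $f_1(x_1)<c<f_2(x_2)$. If the symbols $a_j$ are supported over small neighborhoods of the points $x_j$, then (\ref{volterra}) gives $B_2TB_1=0$ for small $h$. If instead $f_1(x_1)>f_2(x_2)$, it gives $B_1SB_2=0$. In both cases $\mu_h(a_1,a_2)=0$. Thus $f_1=f_2$ on $\C_0$.

For $a_j\in C_c^\infty(X_j)$ and small $h$, (\ref{equiv}) yields $(B_2L_2)TB_1=B_2T(L_1B_1)$ and $(B_1L_1)SB_2=B_1S(L_2B_2)$. By cyclicity of the trace,
\begin{align}
\tr_h\bigl((B_2L_2)TB_1S\bigr)&=\tr_h\bigl(B_2T(L_1B_1)S\bigr),\label{tr1}\\
\tr_h\bigl((L_2B_2)TB_1S\bigr)&=\tr_h\bigl(B_2T(B_1L_1)S\bigr).\label{tr2}
\end{align}
Multiply (\ref{tr1}) by $-h^2$ and use (\ref{calculus}). In the limit $\mu(a_1,p_2a_2)=\mu(p_1a_1,a_2)$, so $p_1=p_2$ on $\C_0$. Next subtract (\ref{tr1}) from (\ref{tr2}) and multiply by $h$. In the limit,
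\[
\mu(H_{p_1}a_1,a_2)+\mu(a_1,H_{p_2}a_2)=0 .
\]
The distribution $\mu$ is therefore annihilated by the divergence-free field $H_{p_1}+H_{p_2}$, and its support is invariant under the flow of this field in $X_1\times X_2$. Since $d_1=d_2$ along the flow, neither ray can reach the boundary before the other.
\end{proof}

A weak limit could be zero. The next lemma uses the invertibility of $T$ to exclude this.

\begin{lemma}\label{lem-onto}
The set $\C_0$ satisfies (C1).
\end{lemma}

\begin{proof}
By symmetry we treat the projection to $X_1$. It is proper on $\C_0$ by (C3), so its image is closed. Suppose the image is not $X_1$. Then there is $a_1\in C_c^\infty(X_1)$ with $\int a_1=1$ and $\mu(a_1,\cdot)=0$.

Choose $c>0$ with $d_1>2c$ on the support of $a_1$. Take $\chi,\tilde\chi\in C_c^\infty(\Omega_2)$ with values in $[0,1]$, such that $\chi=1$ on $\{d_2\geq c\}$ and $\tilde\chi=1$ near the support of $\chi$. By (\ref{volterra}), $B_1S=B_1S\chi$ for small $h$. Hence
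\begin{equation}\label{mass}
1=\tr_hB_1=\tr_h(B_1ST)=\tr_h(\chi TB_1S).
\end{equation}

Let $\psi\in C_c^\infty(\R^n)$ take values in $[0,1]$ and equal one on the unit ball. For $N\geq1$ set $a_2(x,\xi)=\chi(x)\psi(\xi/N)$. For fixed $N$ and small $h$ we have $B_2=B_2\tilde\chi$, and $B_2-\chi\,\psi(-ih\nabla/N)\to0$ in operator norm. So, for $u\in H^2(\R^n)$,
\[
\|(\chi-B_2)Tu\|\leq N^{-1}h\|\nabla(\tilde\chi Tu)\|+o(1)\|u\| .
\]
Caccioppoli's inequality and (\ref{equiv}) give
\[
h\|\nabla(\tilde\chi Tu)\|\leq C\bigl(\|Tu\|+h^2\|L_2Tu\|_{L^2(\Omega_2)}\bigr)\leq C'\|(1-h^2\Delta)u\|,
\]
with constants independent of $h$ and $N$. Thus $(\chi-B_2)T(1-h^2\Delta)^{-1}$ has norm at most $C'/N+o(1)$. Together with (\ref{tracenorm}) and (\ref{mass}), this yields
\[
|1-\mu(a_1,a_2)|=\lim_{h\to0}\bigl|\tr_h\bigl((\chi-B_2)TB_1S\bigr)\bigr|\leq C''/N .
\]
For large $N$ this contradicts $\mu(a_1,a_2)=0$.
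\end{proof}

\subsection{Turning the rays}

We now use that $T_z$ and $S_z$ are bounded in the \emph{same} half-plane.

\begin{lemma}\label{lem-turn}
Let $(x_1,\xi_1;x_2,\xi_2)\in\C_0$, let $(f_1,f_2)$ be a depth pair, and let $s_0\in\R$. There are $\nu_j\in D^*f_j(x_j)$ such that $(x_1,\xi_1+s_0\nu_1;\,x_2,\xi_2+s_0\nu_2)\in\C_0$.
\end{lemma}

\begin{proof}
For $a_j\in L^2(X_j)$ put $a_j^s(x,\xi)=a_j(x,\xi-s\nabla f_j(x))$. This is defined almost everywhere, and $s\mapsto a_j^s$ is continuous in $L^2$. With $v=(x-y)/h$, the kernel of $e^{isf_j/h}B_je^{-isf_j/h}$ is that of $B_j$ multiplied by
\[
\exp\Bigl(is\,\frac{f_j(x)-f_j(x-hv)}h\Bigr).
\]
For almost every $x$ and every $v$, this factor tends to $e^{is\nabla f_j(x)\cdot v}$. By dominated convergence,
\begin{equation}\label{conj}
e^{isf_j/h}B_je^{-isf_j/h}\approx\Op_h(a_j^s).
\end{equation}

Consider the entire functions
\[
F_h(z)=\tr_h\bigl(B_2\,T_{z/h}\,B_1\,S_{z/h}\bigr).
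\]
By Lemma~\ref{lem-weights}, they are bounded for $\operatorname{Re}z\geq0$ by the right side of (\ref{bound}), uniformly in $h$. By cyclicity and (\ref{conj}), for each real $s$,
\[
F_h(-is)\longrightarrow F(s):=\mu(a_1^s,a_2^s).
\]
The convergence is bounded, so it also holds weak-$*$ in $L^\infty(\R)$. The boundary values of bounded holomorphic functions in a half-plane form a weak-$*$ closed subspace of $L^\infty(\R)$, and a nonzero element of this subspace cannot vanish on an interval~\cite[Chapter II]{garnett}. Since $F$ is continuous, we conclude that
\begin{equation}\label{unique}
F=0\text{ on some open interval}\quad\Longrightarrow\quad\mu(a_1,a_2)=F(0)=0 .
\end{equation}

Suppose now that the lemma fails. The sets $K_j=\{(x_j,\xi_j+s_0\nu):\nu\in D^*f_j(x_j)\}$ are compact, and $K_1\times K_2$ misses $\C_0$. So they have open neighborhoods $Y_j$ whose product misses $\C_0$. By the definition of $D^*f_j$, the gradient of $f_j$ at points near $x_j$ is close to $D^*f_j(x_j)$. Hence $(x_j,\xi_j)$ has a neighborhood $Y_j'$ such that $a_j^s\in L^2(Y_j)$ for all $a_j\in L^2(Y'_j)$ and all $s$ near $s_0$. For such symbols $F$ vanishes near $s_0$. By (\ref{unique}), $\mu$ vanishes on $L^2(Y_1')\times L^2(Y_2')$. This contradicts $(x_1,\xi_1;x_2,\xi_2)\in\C_0$.
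\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\C$ be the closure in $X_1\times X_2$ of
\[
\bigl\{(x_1,k\xi_1;x_2,k\xi_2):(x_1,\xi_1;x_2,\xi_2)\in\C_0,\ k\in\R\setminus\{0\}\bigr\}.
\]
Property (C2) holds by construction, and (C1) by Lemma~\ref{lem-onto}. Properties (C3) and (C4) follow from Lemma~\ref{lem-transport}, by homogeneity of the $p_j$ and continuous dependence of rays on their initial points. The conclusion of Lemma~\ref{lem-turn} also holds for $\C$. It passes to multiples upon replacing $s_0$ by $s_0/k$, and to the closure because $D^*f_j$ is bounded and has closed graph.

It remains to prove (C5). Under its hypotheses, (D1)--(D3) apply at $x_1$, and also at $x_2$ since $f_2(x_2)=f_1(x_1)$. In particular $D^*f_1(x_1)=\{\nabla f_1(x_1)\}$. Taking $s_0=1$, we find $\nu\in D^*f_2(x_2)$ such that both
\[
(x_1,\xi_1;\,x_2,\xi_2)\qquad\text{and}\qquad(x_1,\xi_1+\nabla f_1(x_1);\,x_2,\xi_2+\nu)
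\]
lie in $\C$. Along the rays issued from either point, $f_2(x_2(t))=f_1(x_1(t))$ is differentiable at $t=0$. The two initial velocities $\dot x_2(0)$ are $2A_2\xi_2$ and $2A_2(\xi_2+\nu)$. Applying (D3) to both and subtracting, we see that $\nu'\cdot A_2(x_2)\nu$ has the same value for all $\nu'\in D^*f_2(x_2)$. By (D1) this value is one, and equality in the Cauchy--Schwarz inequality gives $\nu'=\nu$. Thus $D^*f_2(x_2)=\{\nu\}$, and $f_2$ is differentiable at $x_2$ by (D2). The conclusion of Lemma~\ref{lem-turn} for $\C$ is now exactly (C5).
\end{proof}

This finishes the proofs of Theorems~\ref{th-2d}, \ref{th-3d} and~\ref{th-ball}.

\begin{rem}
Backstepping targets often retain integral terms. Theorems~\ref{th-2d} and~\ref{th-ball} remain true if arbitrary bounded operators on $L^2(\Omega_j)$ are added to the $L_j$, provided that the Volterra property (\ref{volterra}) for the pair $(d_1,d_2)$ is then taken as a hypothesis. Those two theorems use no other depth pair, and after Lemma~\ref{lem-volterra} the reaction terms enter only through their operator norms.
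\end{rem}

\section{Conclusion}\label{sec-conclusion}

For a reaction-diffusion equation on a simply connected planar domain, controlled on the whole boundary, the diffusion metric is invariant under feedback equivalence in $L^2$. A backstepping design must therefore keep the diffusion and the shape of the plant, up to a change of coordinates, and can act only on the lower-order terms. In particular, the reduction of a radial diffusivity to a constant one, available under revolution symmetry, has no counterpart for the full problem on the disk. An irregular domain with constant diffusivity cannot be exchanged for a ball by a static transformation of this kind, which gives a reason for using dynamic constructions such as~\cite{extension}.

Several questions are not settled here. We do not know whether the conditions on $\ell$ in Theorem~\ref{th-3d} can be removed. Lemma~\ref{lem-global} gives a sufficient condition for rigidity in every dimension, and Remark~\ref{rem-sharp} shows that some condition is needed for $n=6$; it is possible that none is needed when the diffusion is constant. We have not addressed which drifts and reaction coefficients are equivalent on a given geometry. Finally, the counterexample with partial actuation has corners, and it would be useful to know whether a smooth disk controlled on an arc is still rigid.

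\end{document}
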